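# Depth Separations in Neural Networks: The Critical Accuracy of a Smoothness Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safran, Reichman and Valiant separated depth 2 from depth 3 on the unit ball, for a Lipschitz target and a small constant accuracy. We ask at which accuracy such separations begin, and how smooth the target can be. We find the exact threshold $\varepsilon^*$ for the 1-Lipschitz functions, and for every class defined by dimension-free bounds on directional derivatives of order at least two. Above $\varepsilon^*$, depth 2 networks of polynomial width approximate the whole class. Below it, some target needs only linear width at depth 3 but exponential width at depth 2, whatever the weights and activations. The threshold is $1/\sqrt2$ for 1-Lipschitz targets and $1/k!$ for targets with $k$-th derivatives bounded by 1. For a Denjoy–Carleman class, it is positive exactly when the class is not quasi-analytic. The same threshold governs separations in which the depth 3 network must be accurate on the entire ball. There we prove that depth 2 needs width or weights $\exp(d^{\Omega(1)})$.

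## 1 Introduction

A second hidden layer can make a neural network exponentially smaller [ES16, Dan17]. In the first examples, the Lipschitz constant, the inverse accuracy or the radius of the domain grew with the dimension $d$. Safran, Eldan and Shamir [SES19] asked whether all three could be constant, and Safran, Reichman and Valiant [SRV25] showed that they can.

The target in [SRV25] is constant on exponentially many well-separated clusters. Little in that construction is specific to Lipschitz continuity, since one could pass between the clusters far more smoothly. Its accuracy, a mean squared error of $1/400$, comes from the method of proof. This suggests the following question.

> *Given dimension-free smoothness constraints on the unit ball, at exactly which accuracies is there a superpolynomial separation between depth 2 and depth 3? How much smoothness rules one out at every constant accuracy?*

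The answer is given by a problem in one variable: how large can $g(1)$ be, if $g$ obeys the constraints and vanishes to infinite order at $0$?

**Theorem 1.1 (Informal version of Theorem 2.1).** *Fix bounds on the directional derivatives of order at least two, and let $\varepsilon^*$ be the value of this problem. For 1-Lipschitz targets, let $\varepsilon^*=1/\sqrt2$.*

- *At any accuracy $\varepsilon>\varepsilon^*$, every target has a depth 2 approximation of polynomial width.*
- *At any accuracy $\varepsilon<\varepsilon^*$, some target separates depth 2 from depth 3 exponentially. A stretched-exponential separation remains if the depth 3 network must be accurate on the whole ball.*

| Reference | Radius | Target | Accuracy | Depth 3 is accurate | Depth 2 lower bound |
|---|---|---|---|---|---|
| [SRV25] | $1$ | $O(1)$-Lipschitz | a constant | on the support | width or weights $e^{\Omega(d)}$ |
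| [ZR26] | $\Theta(\sqrt d)$ | 1-Lipschitz | a constant | everywhere | ReLU width $e^{\Omega(d)}$ |
| **Thm. 3.1** | $1$ | any class | all $\varepsilon<\varepsilon^*$ | in $L_2$ | width $e^{\Omega(d)}$ |
| **Thm. 3.2** | $1$ | any class | all $\varepsilon<\varepsilon^*$ | on the whole ball | width or weights $\exp(d^{\Omega(1)})$ |

Section 2 gives the setting and the main result. Sections 3 and 4 present the lower and upper bounds, and Appendix A contains the proofs.

### Our contributions

- We locate the accuracy at which separations begin (Theorem 2.1). For Denjoy–Carleman classes, superpolynomial separations at constant accuracy exist precisely when quasi-analyticity fails (Corollary 2.2).
- Above the threshold, we determine the best error at width $d^{j+o(1)}$ for each integer $j\ge1$, in the sense that width $O(d^j)$ attains it and width $d^{j-\gamma}$ cannot improve on it (Theorems 3.1 and 4.1).
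- We obtain constant-accuracy separations in which the target is regular, and is approximated at depth 3, on all of the unit ball (Theorem 3.2).

### Related work

**Separations with constant parameters.** Radial Lipschitz targets [SES19] and Lipschitz targets under the uniform distribution on a cube [HSSV21] need only polynomial width at constant accuracy. Safran [Saf26] proves separations with unrestricted weights at exponential radius. Zhu and Ren [ZR26] do so at radius $\Theta(\sqrt d)$, and show that product distributions admit no exponential separation at smaller radius. They also use rank and counting arguments. Our proof of Theorem 3.1 adapts the idea in [SRV25] of pairing a packing with an instance of inner product mod 2.

**Smoothness and the curse of dimensionality.** Hinrichs, Novak, Ullrich and Woźniakowski [HNUW14] study numerical integration under bounds on directional derivatives. They prove the curse when the bounds grow quickly enough, and tractability results when they grow slowly enough. Our upper bound is the standard duality argument of optimal recovery (Smolyak's lemma). Recovering a quasi-analytic function from its Taylor coefficients goes back to Carleman.

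**Tools.** Smoothing by polynomial kernels is classical [NS64], and counting ridge polynomials through Warren's theorem is due to Maiorov [Mai99]. Theorem 3.2 uses expander decoding [SS96], the clustering of approximate codewords (see, e.g., [ABN23]), and tensor sampling in the spirit of [FKKV05]. Its lower bound combines an approximate degree theorem [BKT20], dual polynomials as in [She11], and the multiparty Cauchy–Schwarz argument of [BNS92].

## 2 Setting and Main Result

### 2.1 Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm, $B^d$ for the closed unit ball, and $[s]_+=\max\{s,0\}$. Constants may depend on the class and on accuracy parameters, but never on $d$.

A *depth 2 network of width $m$* is any function
$$\mathcal N(x)=\sum_{i=1}^m\varphi_i(\langle w_i,x\rangle),$$
where $|w_i|=1$ and each $\varphi_i$ is a bounded Borel function on $[-1,1]$. This covers arbitrary weights and all locally bounded Borel activations. Its *amplitude* is $\sum_i\|\varphi_i\|_\infty$. For Lipschitz or threshold activations, the amplitude is at most polynomial in $d$, the width and the largest weight. A *depth 3 network* has two hidden ReLU layers and an affine output.

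### 2.2 Smoothness classes

Let $M=(M_k)_{k\ge2}$ have entries in $(0,\infty]$, not all infinite. Let $\mathcal F_d(M)$ consist of the smooth functions on $B^d$ with
$$|\partial_u^kf(x)|\le M_k\qquad\text{for all }k\ge2,\ x\in B^d,\ |u|=1 .$$
Define
$$a_K=\sup\{g(1):\ g\in\mathcal F_1(M),\ g^{(j)}(0)=0\text{ for }0\le j<K\},\qquad \varepsilon^*=\lim_{K\to\infty}a_K .$$
The sequence is nonincreasing, and Taylor's theorem gives $a_K\le M_k/k!$ for $K\ge k$. Hence $\varepsilon^*$ is finite.

A *smoothness class* $\mathcal F=(\mathcal F_d)$ is either $\mathcal F(M)$ or the class of 1-Lipschitz functions. For the latter we set $\varepsilon^*=1/\sqrt2$. We call $\varepsilon^*$ the *critical accuracy*.

### 2.3 Main result

**Theorem 2.1.** *Let $\mathcal F$ be a smoothness class and let $\varepsilon>0$.*

- *If $\varepsilon>\varepsilon^*$, every $f\in\mathcal F_d$ is uniformly within $\varepsilon$ of a depth 2 network of width $\mathrm{poly}(d)$.*
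- *If $\varepsilon<\varepsilon^*$, there are targets in $\mathcal F_d$ and distributions on $B^d$ for which depth 3 attains $L_2$ error $o(1)$ with width $O(d)$, while depth 2 needs width $e^{\Omega(d)}$ to attain $L_2$ error $\varepsilon$.*
- *If $\varepsilon<\varepsilon^*$ and $\eta>0$, there are targets in $\mathcal F_d$ that are uniformly within $\eta$ of depth 3 networks of polynomial size, while depth 2 needs amplitude $\exp(d^{\Omega(1)})$ to attain error $\varepsilon$.*

The theorem follows from Theorems 3.1, 3.2 and 4.1.

**Corollary 2.2.**

1. *If $M_k=1$ for one $k\ge2$ and the other bounds are infinite, then $\varepsilon^*=1/k!$.*
2. *If $M$ is finite and eventually log-convex, then $\varepsilon^*>0$ if and only if $\sum_kM_k/M_{k+1}<\infty$.*

For example, the bounds $M_k=(k\log^bk)^k$ allow an exponential separation at constant accuracy when $b>1$. They allow no superpolynomial one when $0\le b\le1$. Our hard targets are bounded and Lipschitz uniformly in $d$. After scaling them, this dichotomy therefore survives additional constant bounds on $f$ and $\nabla f$.

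## 3 Lower Bounds

In both theorems, $d$ is sufficiently large and $\mu$ is a distribution with a density on $B^d$.

**Theorem 3.1.** *Consider either of the following cases.*

*(a) $0<\varepsilon<\varepsilon^*$. Put $m=e^{cd}$ for a suitable $c>0$, and $m'=O(d)$.*

*(b) $\mathcal F=\mathcal F(M)$, $K\ge3$, $0<\varepsilon<a_K$ and $0<\gamma<1$. Put $m=d^{K-2-\gamma}$ and $m'=O(\log d)$.*

*Then there are $f\in\mathcal F_d$ and $\mu$ such that a depth 3 network of width $m'$ has $L_2(\mu)$ error $o(1)$, while every depth 2 network of width at most $m$ has $L_2(\mu)$ error greater than $\varepsilon$.*

As in [SRV25], this depth 3 network exploits the distribution, and may be far from $f$ elsewhere in the ball. The next theorem shows that the threshold does not rely on this freedom.

**Theorem 3.2.** *Let $0<\varepsilon<\varepsilon^*$. There is $c>0$ such that, for every $\eta>0$, there are $f\in\mathcal F_d$ and $\mu$ with the following properties.*

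- *A depth 3 network with size and weights $\mathrm{poly}(d)$ is within $\eta$ of $f$ at every point of $B^d$.*
- *Every depth 2 network of amplitude at most $\exp(d^c)$ has $L_2(\mu)$ error greater than $\varepsilon$.*

Here the target and the degree of the polynomial depend on $\eta$. We do not prove this theorem for unrestricted weights, or with exponent $\Omega(d)$.

### 3.1 Techniques and proof sketch

**Step 1: From one variable to many.** Suppose $g$ vanishes on $[-1,\delta]$, and sum the functions $\pm g(\langle c,x\rangle)$ over nearly orthogonal unit vectors $c$. Only boundedly many terms are active at any point. By Bessel's inequality, the sum has almost the same bounds as $g$ on all derivatives of order at least two. We can thus assign arbitrary labels of size almost $\varepsilon^*$ to exponentially many points.

**Step 2: Labels that only depth 3 can read.** For Theorem 3.1 we choose random labels. To each point we append a short vector whose inner product mod 2 reveals the label. After smoothing, a depth 2 network is a sum of ridge polynomials. It has too few parameters to memorize the labels, and too small a rank to read the appended vector.

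**Step 3: Decoding on the whole ball.** For Theorem 3.2, the depth 3 network must find every $c$ correlated with an arbitrary input. We take the vectors $c$ to be tensor powers of words of an expander code. Random contractions of the input give a bounded list of candidates, and the first layer corrects them locally. A local decoder may fail to distinguish codewords from words that violate few checks. We therefore include the latter in the target, with slowly decaying coefficients. The label is determined by the number of distinct entries in a list. This quantity tolerates the remaining errors but has high approximate degree.

## 4 Upper Bound

**Theorem 4.1.** *If $K\ge2$ and $a_K<\infty$, every $f\in\mathcal F_d(M)$ is within $a_K$ on $B^d$ of a polynomial of degree less than $K$. This polynomial is a depth 2 network of width $O(d^{K-2})$. Up to any further constant error, it is also a depth 2 ReLU network with width and weights $\mathrm{poly}(d,\|f\|_\infty)$.*

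*Every 1-Lipschitz function on $B^d$ is within $1/\sqrt2$ of an affine function.*

Thus, in the worst case over Lipschitz targets, depth 2 networks of subexponential width are asymptotically no more accurate than affine functions. Under a bound on the $k$-th derivatives, they are no more accurate than the Taylor polynomial of degree $k-1$ at the origin.

**Example 4.2.** For the analytic class $M_k=k!\,\varrho^{-k}$ we have $\varepsilon^*=0$, so polynomial width suffices at every constant accuracy. However, $g(s)=\tanh(\pi s/4\varrho)^K$ is bounded by 1 on the strip $|\operatorname{Im}s|<\varrho$. Cauchy's estimates therefore give $a_K\ge\tanh(\pi/4\varrho)^K$. By Theorem 3.1(b), for fixed $\varepsilon<1$ the exponent of $d$ is at least $(\frac12-o(1))e^{\pi/(2\varrho)}\log(1/\varepsilon)$ as $\varrho\to0$.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

The first lemma replaces arbitrary activations by polynomials.

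**Lemma A.1.** *Let $X$ have a finitely supported law $\nu$ on $B^d$, and let $q\ge1$ be an integer. There is a random $Y\in B^d$, whose law $\mu$ has a density, with $\mathbb E|Y-X|^2\le2d/q$ and the following property. For every network $\mathcal N=\sum_i\varphi_i(\langle w_i,\cdot\rangle)$ there is $P=\sum_ip_i(\langle w_i,\cdot\rangle)$, with $\deg p_i\le q$ and $|p_i|\le\|\varphi_i\|_\infty$ on $[-1,1]$, such that every Lipschitz $f$ satisfies*
$$\|P-f\|_{L_2(\nu)}\le\|\mathcal N-f\|_{L_2(\mu)}+\operatorname{Lip}(f)\sqrt{2d/q}.$$

*Proof.* Lift $x\in B^d$ to $\hat x=(x,\sqrt{1-|x|^2})\in S^d$. Sample $\hat y\in S^d$ with density proportional to $(1+\langle\hat x,\hat y\rangle)^q$, and let $Y_x$ be its first $d$ coordinates. The variable $|\hat y-\hat x|^2/4$ has law $\mathrm{Beta}(d/2,d/2+q)$, so $\mathbb E|Y_x-x|^2\le2d/q$.

The function $\mathbb E\varphi_i(\langle w_i,Y_x\rangle)$ is a polynomial of degree at most $q$ in $\hat x$. It is invariant under orthogonal maps fixing $(w_i,0)$. On the sphere it therefore equals $p_i(\langle w_i,x\rangle)$, with $p_i$ as claimed. Take $Y=Y_X$ and $P(x)=\mathbb E\mathcal N(Y_x)$, and apply Jensen's inequality. ∎

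The second lemma carries out Step 1. Call a set of unit vectors *$\beta$-orthogonal* if distinct members satisfy $|\langle c,c'\rangle|\le\beta$.

**Lemma A.2.** *Let $0<\varepsilon<\varepsilon^*$. There are $0<\beta<\delta<1$ and a continuous $G:[-1,1]\times[0,1]\to\mathbb R$, with $G(1,1)>\varepsilon$ and $G(s,\cdot)=0$ for $s\le\delta$, such that the following holds. For every $\beta$-orthogonal set $\mathcal C\subset\mathbb R^d$ and all $\lambda_c\in[-1,1]$, the function*
$$f(x)=\sum_{c\in\mathcal C}\lambda_c\,G(\langle c,x\rangle,|x|^2)\tag{1}$$
*belongs to $\mathcal F_d$, and is $O(1)$-bounded and $O(1)$-Lipschitz. For each $x\in B^d$, at most $8/\delta^2$ members of $\mathcal C$ satisfy $\langle c,x\rangle\ge\delta/2$.*

*Proof.* We always take $\beta\le\delta^2/8$. Let $A=\{c:\langle c,x\rangle\ge\delta/2\}$. Its Gram matrix has norm at most $1+\beta|A|$. Thus $|A|\delta^2/4\le1+\beta|A|$, which gives $|A|\le8/\delta^2$.

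For the Lipschitz class, put $\delta=1/4$, $r=\sqrt{(1-\beta)/2}$ and $G(s,v)=\big[r-\sqrt{[1+v-2s]_+}\big]_+$. Then (1) is a sum of cones $\lambda_c[r-|x-c|]_+$ whose supports have disjoint interiors, so it is 1-Lipschitz. For small $\beta$ we have $G(1,1)=r>\varepsilon$.

For $\mathcal F(M)$, let $k^*=\sup\{k:M_k<\infty\}$. We first find $h\in\mathcal F_1(M)$ with $h(1)>\varepsilon$ whose derivatives of orders $0\le j\le k^*$ vanish at $0$. If $k^*<\infty$, this follows from $a_{k^*+1}>\varepsilon$. Otherwise, fix $\varepsilon'\in(\varepsilon,\varepsilon^*)$ and take $g_K$ admissible for $a_K$ with $g_K(1)\ge\varepsilon'$. Taylor's theorem gives $|g_K^{(j)}|\le M_k$ whenever $j\le k\le K$. By Arzelà–Ascoli, a subsequence converges with all derivatives, and its limit is the required $h$.

Set $h$ to zero on the negative axis, and convolve it with a smooth probability density supported in $[\delta,2\delta]$. For small $\delta$, this gives $g\in\mathcal F_1(M)$ that vanishes on $[-1,\delta]$ and has $g(1)>\varepsilon$. For $k\ge2$ and $|u|=1$,
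$$\Big|\partial_u^k\sum_c\lambda_cg(\langle c,x\rangle)\Big|\le M_k\sum_{c\in A}\langle c,u\rangle^2\le M_k(1+8\beta/\delta^2).$$
Take $G(s,v)=g(s)/(1+8\beta/\delta^2)$ with $\beta$ small. The bounds on $f$ and $\nabla f$ follow from the bound on $|A|$. ∎

### A.2 Proof of Theorem 3.1

The following proposition turns arbitrary labels into a separation. Write $d'=\lfloor d/2\rfloor$.

**Proposition A.3.** *Fix $a>0$ and $0<\theta<1$. Let $\log_2d\le n\le d/4$, $N=2^n$, and $z_1,\dots,z_N\in\theta B^{d'}$. Suppose that, for at least half of all $s\in\{\pm1\}^N$, there is an $O(1)$-Lipschitz $f_s\in\mathcal F_{d'}$ with $\max_i|f_s(z_i)-as_i|=o(1)$.*

*Then there are $f\in\mathcal F_d$ and $\mu$ such that depth 3 attains $L_2(\mu)$ error $o(1)$ with width $O(n)$, while every depth 2 network of width at most $m=\lfloor N/(dn^4)\rfloor$ has error at least $a-o(1)$.*

*Proof.* **The labels.** Put $q=dn^2$. Let $\mathcal P$ consist of the sums of $m$ univariate polynomials of degree at most $q$, each applied to a linear form on $\mathbb R^{d'}$. For $Q\in\mathcal P$ and $b\in\mathbb R$, the number $Q(z_i)-b$ is a polynomial of degree at most $q+1$ in $W=O(mq)$ parameters.

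Warren's theorem [War68] says that $N\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(4eDN/W)^W$ strict sign patterns. Slightly increasing $b$ removes ties, so there are $e^{O(mqn)}=e^{O(N/n)}$ sets of the form $\{i:Q(z_i)>b\}$. By Hoeffding's inequality, for three quarters of all $s$, every such set $A$ satisfies $|\sum_{i\in A}s_i|=O(N/\sqrt n)$. Fix such an $s$ for which $f_s$ exists.

Truncating $Q$ at $\pm T$ and integrating over the level sets of $Q$ and $-Q$ gives
$$|\mathbb E_is_iQ(z_i)|\le O(T/\sqrt n)+\mathbb E_iQ(z_i)^2/T.$$
Optimizing $T$, we obtain
$$|\mathbb E_is_iQ(z_i)|\le O(n^{-1/4})\,(\mathbb E_iQ(z_i)^2)^{1/2}\qquad(Q\in\mathcal P).\tag{2}$$

**The distribution.** Let $f$ apply $f_s$ to the first $d'$ coordinates. Put $\kappa=\sqrt{(1-\theta^2)/(2n)}$ and $\tau=n^{-1/4}$. Let $U$ be the law of $(z_i,\kappa y,\kappa y',0)\in B^d$, where $i$, $y\in\{0,1\}^n\setminus\{0\}$ and $y'\in\{0,1\}^n$ are uniform and independent. Write $H=(-1)^{\langle y,y'\rangle}$. Let $\nu$ have density $1+(1-\tau)s_iH$ with respect to $U$, and obtain $\mu$ from Lemma A.1.

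**Depth 3.** With probability $1-O(1/n)$ we have $|Y-X|\le\kappa/8$. On this event, let $v$ be the sum of the two coordinates of $Y/\kappa$ that encode $y_j$ and $y'_j$. Then $[4v-5]_+-[4v-6]_+=y_jy_j'$. As in [SRV25], a second layer applies a bounded sawtooth to the sum of these $n$ quantities and outputs $aH$. Under $\nu$ we have $H=s_i$ with probability $1-\tau/2$. Since $f$ is bounded and Lipschitz, the error is $o(1)$.

**Depth 2.** Suppose $\mathcal N$ has error $e\le a$, and let $P$ be given by Lemma A.1. Then $\|P-as_i\|_{L_2(\nu)}\le e+o(1)$. As $\nu\ge\tau U$, it follows that $\|P\|_{L_2(U)}=O(\tau^{-1/2})$. We have
$$\mathbb E_\nu[s_iP]=\mathbb E_U[s_iP]+(1-\tau)\mathbb E_U[HP].$$
The average of $P$ over $y,y'$ lies in $\mathcal P$. By (2), the first term is $O(n^{-1/4}\tau^{-1/2})=o(1)$.

For fixed $i$, the matrix of values of $P$ indexed by $(y,y')$ has rank at most $m(q+1)$. Its nuclear norm is thus at most $\sqrt{m(q+1)}$ times its Frobenius norm. The matrix $H$ has operator norm $\sqrt N$, so
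$$|\mathbb E_U[HP]|\le\sqrt{m(q+1)/(N-1)}\;\|P\|_{L_2(U)}=o(1).$$
Hence $e+o(1)\ge\mathbb E_\nu[a-s_iP]=a-o(1)$. ∎

*Proof of Theorem 3.1(a).* For small $c'>0$ and $n=\lfloor c'd\rfloor$, a set of $2^n$ random unit vectors $c_i\in\mathbb R^{d'}$ is $\beta$-orthogonal with high probability. Choose $\theta<1$ with $a=G(\theta,\theta^2)>\varepsilon$. Apply Proposition A.3 to the points $\theta c_i$ and the functions (1) with $\lambda_{c_i}=s_i$. ∎

For part (b) we need a version of Lemma A.2 in which $g$ vanishes only to finite order.

**Lemma A.4.** *Let $K\ge3$, $\gamma>0$, $0<\theta<1$ and $N\le d^{K-1-\gamma}$. Let $g$ be smooth on $[-1,1]$ with $g^{(j)}(0)=0$ for $j<K$, and write $\Gamma_k=\|g^{(k)}\|_\infty$. There are unit vectors $c_1,\dots,c_N\in\mathbb R^d$ such that, for a $1-o(1)$ fraction of sign vectors $s$, the function $f_s=\sum_is_ig(\langle c_i,\cdot\rangle)$ satisfies*
$$|\partial_u^kf_s(x)|\le(1+o(1))\Gamma_k,\qquad f_s(\theta c_i)=s_ig(\theta)+o(1),$$
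*uniformly over $k\ge2$, $x\in B^d$, $|u|=1$ and $i$.*

*Proof.* A $d\times j$ standard Gaussian matrix has norm greater than $\sqrt d+\sqrt j+v$ with probability at most $e^{-v^2/2}$. Take normalized Gaussian vectors $c_i$ and a union bound over subsets. For $\omega=C\sqrt{\log d/d}$ with $C$ large, we obtain vectors such that
$$\Big(\sum_{i\in A}\langle c_i,v\rangle^2\Big)^{1/2}\le1+\tfrac\omega2\sqrt{|A|}\qquad\text{for all }A\subseteq[N],\ v\in B^d.\tag{3}$$

Fix $x,u$ and $k$. We may assume $\Gamma_k>0$. Put $t_i=\max\{|\langle c_i,x\rangle|,|\langle c_i,u\rangle|\}$ and $A=\{i:t_i\ge\omega\}$. By (3), at most $4/\omega^2$ indices have $|\langle c_i,x\rangle|\ge\omega$, and likewise for $u$. So $|A|\le8/\omega^2$, and (3) gives $\sum_{i\in A}t_i^2\le12$.

Write $\partial_u^kf_s(x)=\sum_is_iT_i$, where $T_i=g^{(k)}(\langle c_i,x\rangle)\langle c_i,u\rangle^k$. Using Taylor's theorem when $k<K$, we have
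$$|T_i|\le\Gamma_k\langle c_i,u\rangle^2,\qquad|T_i|\le C'\Gamma_k\,t_i^{\max\{k,K\}},$$
with $C'$ independent of $k$. Split the indices into three groups.

- At most $12\sqrt d$ indices have $t_i\ge d^{-1/4}$. By the first bound and (3), they contribute at most $(1+o(1))\Gamma_k$.
- The other indices in $A$ contribute at most $12C'\Gamma_kd^{-1/4}$, since $K\ge3$.
- If $k\ge2K$, the indices outside $A$ contribute at most $C'\Gamma_kN\omega^{2K}=o(\Gamma_k)$. If $k<2K$, then $\sum_{i\notin A}T_i^2\le d^{-1-\gamma+o(1)}$. By Hoeffding's inequality, their signed sum exceeds $d^{-\gamma/4}$ in absolute value with probability at most $\exp(-d^{1+\gamma/2-o(1)})$.

For the finitely many $k<2K$, take a union bound over a $d^{-K}$-net of pairs $(x,u)$, which has size $e^{O(d\log d)}$. The estimate extends to all pairs because $\partial_u^kf_s(x)$ is $O(N)$-Lipschitz in $(x,u)$.

Finally, (3) with $|A|=2$ gives $|\langle c_i,c_j\rangle|=O(\omega)$ for $i\ne j$. Thus $\sum_{j\ne i}g(\theta\langle c_i,c_j\rangle)^2=O(1/d)$. Hoeffding's inequality and a union bound over $i$ give the second assertion. ∎

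*Proof of Theorem 3.1(b).* Take $g$ admissible for $a_K$ with $g(1)>\varepsilon$. Multiply it by a constant slightly less than 1, and choose $\theta<1$ so that still $g(\theta)>\varepsilon$. Apply Lemma A.4 in dimension $d'$, with $N$ the largest power of two below $(d')^{K-1-\gamma/2}$. For large $d$, the resulting functions lie in $\mathcal F_{d'}(M)$. They are $O(1)$-Lipschitz, since $\nabla f_s(0)=0$ and their Hessians are bounded. Proposition A.3 completes the proof. ∎

### A.3 Proof of Theorem 3.2

Take $G,\delta,\beta$ from Lemma A.2. Let $R$ be a large power of two. A small constant $\zeta>0$ will be chosen last, in terms of $\eta$.

#### Step 1: The target

**The label.** Let $\mathcal E=\{\pm1\}^{1+\log_2R}$. Each element encodes either a member of $[R]$ or a blank. For a list $z\in\mathcal E^L$, let $\Phi(z)$ be the fraction of $[R]$ that occurs in $z$. We use the lower bound for image size testing.

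**Fact A.5** ([BKT20], Theorem 3 and Section 6). *For a suitable $L=\Theta(R)$, the following holds. Suppose a polynomial in the bits of $z$ is bounded by 1 in absolute value, is at least $2/3$ when $\Phi=1$, and is at most $-2/3$ when $\Phi\le1/2$. Then its degree is at least $\sqrt R/\mathrm{polylog}(R)$.*

Our label will be $\lambda(\Phi)$, where $\lambda(s)=\max\{-1,4s-3\}$.

**The code.** Put $n=2L$. For suitable absolute constants $\Delta$ and $\alpha\in(0,1)$, there is a bipartite graph with $n$ *positions* of degree $\Delta$ and $n/2$ *checks* of degree $2\Delta$, in which every set $S$ of at most $\alpha n$ positions has at least $\frac{11}{12}\Delta|S|$ neighbors. Random graphs have this property [SS96].

Put $\rho=\sqrt\alpha/8$, and fix an integer $t\ge2$ with
$$(1-\alpha/8)^t\le\beta,\qquad(\delta/4)^{2/t}\ge1-\rho^2/9.\tag{4}$$
Let $r=\binom{2t}t$. Let $\mathbb F$ be the smallest field of characteristic two with at least $2^{r+1}R^{1+4\cdot2^r}$ elements. Let $\Sigma$ be the space of polynomials over $\mathbb F$ of degree at most $t$. Note that $|\Sigma|=\mathrm{poly}(R)$.

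For a word $u\in\Sigma^n$, the *value* of a check is the sum of its neighboring symbols. Let $\sigma(u)$ be the number of nonzero checks divided by $n$, and let $\operatorname{dist}$ be relative Hamming distance. The map $\mathrm{Dec}$ acts on all positions in parallel: if more than half of the checks at a position share a value, it subtracts that value from the symbol.

**Lemma A.6.** *If $\sigma(u)\le\alpha/100$ and $\operatorname{dist}(v,u)\le\alpha/2$, then $\operatorname{dist}(\mathrm{Dec}^Tv,u)\le2^{-T}+12\sigma(u)$ for all $T$.*

*Proof.* Let $E$ and $E'$ be the sets where $v$ and $\mathrm{Dec}\,v$, respectively, differ from $u$. A check at $i$ that vanishes on $u$ and has no neighbor in $E\setminus\{i\}$ has value $v_i-u_i$ on $v$. So for $i\in E'$, at least half of its checks are not of this kind.

Take $E''\subseteq E'$ of size $\min\{|E'|,\lfloor\alpha n/2\rfloor\}$, and put $S=E\cup E''$. By expansion, at most $\Delta|S|/6$ edges from $S$ lead to checks with two or more neighbors in $S$. Therefore
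$$\tfrac\Delta2|E''|\le\tfrac\Delta6(|E|+|E''|)+2\Delta\sigma(u)n .$$
This gives $|E''|\le|E|/2+6\sigma(u)n\le0.31\alpha n$. Hence $E''=E'$, and the inequality can be iterated. ∎

Consider two words $u,u'$ with $\sigma\le\alpha/100$ at distance at most $\alpha/2$. Decoding $u$ and applying the lemma to both words gives
$$\operatorname{dist}(u,u')\le12(\sigma(u)+\sigma(u'))<\alpha/4.\tag{5}$$
So being within distance $\alpha/2$ is an equivalence relation on such words. Let $\mathcal U$ contain one minimizer of $\sigma$ from each class. Distinct members of $\mathcal U$ are more than $\alpha/2$ apart. By (5), $\mathcal U$ contains every word with $\sigma=0$.

**The embedding.** Evaluate each symbol at $2t$ fixed points of $\mathbb F$. Encode each value by a binary code of length $O(\log|\mathbb F|)$ with relative distances in $[1/4,3/4]$; a random code will do. Distinct symbols then differ in at least $1/8$ of their bits.

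After normalization, a word becomes a unit vector $\mathrm{enc}(u)\in\{\pm\ell^{-1/2}\}^\ell$, where $\ell=O(R\log R)$. Distinct $u,u'\in\mathcal U$ satisfy $|\langle\mathrm{enc}(u),\mathrm{enc}(u')\rangle|\le1-\alpha/8$. Put $c(u)=\mathrm{enc}(u)^{\otimes t}$. By (4), the vectors $c(u)$ with $u\in\mathcal U$ are $\beta$-orthogonal.

Choose $R$ maximal with $\ell^t\le d$, and pad these vectors with zeros. Then $d^{1/(2t)}\le R\le d$.

Given a map $h:\Sigma\to\mathcal E$, to be chosen in Step 3, write $z(u)=(h(u_1),\dots,h(u_L))$. Let $\omega(s)$ equal 1 for $s\le\zeta^2$, equal 0 for $s\ge\zeta$, and be affine in $\log s$ in between. Our target is
$$f(x)=\sum_{u\in\mathcal U}\omega(\sigma(u))\,\lambda(\Phi(z(u)))\,G(\langle c(u),x\rangle,|x|^2).$$
It belongs to $\mathcal F_d$ by Lemma A.2.

#### Step 2: The depth 3 network

We first produce a bounded list of candidates.

**Lemma A.7.** *There is a random list of linear maps $\Lambda_1,\dots,\Lambda_J:\mathbb R^d\to\mathbb R^\ell$ of norm $\mathrm{poly}(d)$, with $J$ independent of $d$, such that the following holds. If $x\in B^d$, $|y|=1$ and $\langle y^{\otimes t},x\rangle\ge\delta/2$, then with probability at least $1-\zeta$ some $j$ satisfies $|\Lambda_jx-y|\le\rho$.*

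*Proof.* Discard the padding and view $x$ as a tensor. Let $X_k$ be its $\ell\times\ell^{t-1}$ unfolding along factor $k$. Let $\Pi_k$ project onto the left singular vectors of $X_k$ with singular value at least $\delta/(4t)$.

Replace the factors of $y^{\otimes t}$ by $\Pi_ky$, one at a time. Each replacement changes the inner product with $x$ by at most $\delta/(4t)$. Hence $\prod_k|\Pi_ky|\ge\delta/4$. By (4), some $k$ satisfies $|y-\Pi_ky|\le\rho/3$. Write $\Pi_ky=X_kw$ with $|w|\le4t/\delta$.

Draw independent uniform sign vectors $g_1,\dots,g_Q$, and put $\theta_i=\langle g_i,w\rangle/Q$. Since $\|X_k\|_F\le1$,
$$\mathbb E\Big|X_k\Big(\sum_i\theta_ig_i-w\Big)\Big|^2\le\frac{3|w|^2}Q,\qquad\mathbb E|\theta|^2=\frac{|w|^2}Q,\qquad\mathbb E\sum_i|X_kg_i|^2\le Q.$$
Take $Q$ to be a large constant. With probability at least $1-\zeta$, these three random quantities are at most $\rho^2/9$, $1$ and $3Q/\zeta$, respectively. It therefore suffices to list the maps $x\mapsto X_k\sum_i\theta'_ig_i$, for $k\in[t]$ and $\theta'$ in a fixed $\frac\rho3\sqrt{\zeta/(3Q)}$-net of $B^Q$. ∎

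**Features.** Fix the maps and $x$. For each $j$, draw independent signs with means $\sin(\frac\pi2\sqrt\ell\,(\Lambda_jx)_i)$, $i\in[\ell]$. Decode each block to a nearest symbol, and apply $\mathrm{Dec}^T$, where $T$ is a constant with $2^{-T}\le\zeta^2/2$. Call the resulting random word $U_j$, and let $U_j'$ be an independent copy. Different $j$ use independent signs.

Taking expectations over these signs, define the *features* $|x|^2$ and
$$A_j=\mathbb E[\sigma(U_j')+\operatorname{dist}(U_j,U_j')],\qquad B_j=\mathbb E\langle c(U_j),x\rangle,$$
$$D_{jk}=\mathbb E\operatorname{dist}(U_j,U_k),\qquad S_{j,b}=\mathbb E\,\#\{i\le L:z(U_j)_i\text{ encodes }b\}\quad(b\in[R]).$$
Also put $\Phi_j=\frac1R\sum_b\min\{1,S_{j,b}\}$.

**Soundness.** Call $j$ *active* if $A_j<\zeta$. Some outcome $u'$ of $U_j'$ has $\sigma(u')+\mathbb E\operatorname{dist}(U_j,u')\le A_j$. For active $j$, let $u(j)\in\mathcal U$ represent the class of $u'$. By minimality and (5),
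$$\sigma(u(j))\le A_j,\qquad\mathbb E\operatorname{dist}(U_j,u(j))\le24\zeta.\tag{6}$$
We have $|c(u)-c(v)|\le2t\sqrt{\operatorname{dist}(u,v)}$, and changing one symbol changes at most two counts, each by one. Consequently
$$|B_j-\langle c(u(j)),x\rangle|\le2t\sqrt{24\zeta},\qquad|\Phi_j-\Phi(z(u(j)))|\le48\zeta n/R=O(\zeta).\tag{7}$$

**Completeness.** Suppose $u\in\mathcal U$ and $|\Lambda_jx-\mathrm{enc}(u)|\le\rho$. The $i$-th sign disagrees with $\mathrm{enc}(u)$ with probability at most $\ell(\Lambda_jx-\mathrm{enc}(u))_i^2$. So with probability $1-o(1)$, at most a $2\rho^2$ fraction of the signs are wrong. In that event, at most a $32\rho^2=\alpha/2$ fraction of the symbols are wrong.

For large $d$, Lemma A.6 gives $\mathbb E\operatorname{dist}(U_j,u)\le\zeta^2+12\sigma(u)$. Since $\sigma$ is $\Delta$-Lipschitz with respect to $\operatorname{dist}$,
$$A_j\le C_1\max\{\sigma(u),\zeta^2\}\tag{8}$$
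for an absolute constant $C_1$. If this $j$ is active, then $\operatorname{dist}(u,u(j))<\alpha/2$, so $u(j)=u$.

**Removing duplicates.** Let $\kappa:[0,1]\to[0,1]$ be continuous, equal to 1 on $[0,\alpha/8]$ and to 0 on $[\alpha/4,1]$. For active $j,k$ and small $\zeta$, (6) shows that $\kappa(D_{jk})$ is the indicator of $u(j)=u(k)$. With an empty maximum read as zero, define
$$\pi_j=\Big[\omega(A_j)-\max_{k<j}\kappa(D_{jk})\omega(A_k)\Big]_+,\qquad\Psi=\sum_j\pi_j\,\lambda(\Phi_j)\,G(B_j,|x|^2).$$

For $u\in\mathcal U$, let $W(u)$ be the sum of $\pi_j$ over active $j$ with $u(j)=u$. This sum telescopes to the largest $\omega(A_j)$ among those $j$. By (6), $W(u)\le\omega(\sigma(u))$. If some $\Lambda_jx$ is within $\rho$ of $\mathrm{enc}(u)$, then (8) also gives
$$W(u)\ge\omega(\sigma(u))-\frac{\log C_1}{\log(1/\zeta)}.\tag{9}$$

By (7), for small $\zeta$ only words with $\langle c(u),x\rangle\ge\delta/2$ contribute to $\Psi$ or to $f(x)$. There are at most $8/\delta^2$ of them, so $|\Psi|\le8\|G\|_\infty/\delta^2$ always. By Lemma A.7, (9) holds for all of them with probability at least $1-8\zeta/\delta^2$. Using (7) and the uniform continuity of $G$, we can therefore fix $\zeta$ so small that
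$$\sup_{x\in B^d}|\mathbb E_\Lambda\Psi(x)-f(x)|\le\eta/4 .$$

**Implementation.** Each symbol of $U_j$ depends on $O(1)$ blocks, hence on $O(\log d)$ random signs. Each feature other than $|x|^2$ is thus a sum of $\mathrm{poly}(d)$ expectations of bounded functions of $O(\log d)$ signs. In $B_j$, each expectation is also multiplied by a coordinate of $x$.

Such an expectation is a multilinear polynomial in $O(\log d)$ sines of linear forms in $x$. It expands into $\mathrm{poly}(d)$ sinusoids of linear forms. A coordinate $x_i$ is approximated by $\sin(\xi x_i)/\xi$ with $\xi=1/\mathrm{poly}(d)$. So every feature is $\mathrm{poly}(d)$-Lipschitz. Moreover, by piecewise linear interpolation of the sinusoids, one ReLU layer of polynomial size and weights approximates every feature to any prescribed inverse-polynomial error.

The expression $\Psi$ is a continuous function, independent of $d$, of the bounded quantities $A_j,B_j,D_{jk},\Phi_j,|x|^2$. Replace it by a polynomial, with error $\eta/4$. By Hoeffding's inequality on a $1/\mathrm{poly}(d)$-net, the expectation over $\Lambda$ can then be replaced by an average of $\mathrm{poly}(d)$ samples, with further uniform error $\eta/4$.

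Expanding each $\Phi_j$ leaves $\mathrm{poly}(d)$ products of $O(1)$ factors. Each factor is a bounded 1-Lipschitz function of one feature, whose range lies in $[-L,L]$. Approximate each factor to inverse-polynomial error by a trigonometric polynomial of polynomial degree, and multiply out. The result is a sum of $\mathrm{poly}(d)$ sinusoids of linear combinations of features, with polynomially bounded coefficients. A second ReLU layer interpolates these sinusoids. Taking the inverse-polynomial errors small enough makes the total error at most $\eta$.

#### Step 3: The depth 2 lower bound

Fix $\eta'>0$ with $(1-\eta')G(1,1)>\varepsilon$.

**A dual polynomial.** Under the uniform measure on $\mathcal E^L$, there is a function $\psi$ with
$$\mathbb E|\psi|=1,\qquad\mathbb E[\psi\,\lambda(\Phi)]\ge1-\eta',$$
which is orthogonal to every function of fewer than $R^{1/3}$ entries. Otherwise, by duality, $\lambda(\Phi)$ would be uniformly within $1-\eta'$ of a polynomial $p$ of degree $O(R^{1/3}\log R)$. Then $|p|\le2$ everywhere, $p\ge\eta'$ when $\Phi=1$, and $p\le-\eta'$ when $\Phi\le1/2$. Composing $p$ with a suitable fixed univariate polynomial would contradict Fact A.5.

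**Messages.** The binary code defined by our graph has dimension at least $L$. We may therefore number the positions, at the outset, so that a linear encoder into this code copies its $L$ message bits to the first $L$ positions. Applying the same binary matrix to $\mathbf m\in\Sigma^L$ gives a word $u(\mathbf m)$ with $\sigma=0$. Abbreviate $c(u(\mathbf m))$ and $z(u(\mathbf m))$ to $c(\mathbf m)$ and $z(\mathbf m)$. Then
$$f(c(\mathbf m))=G(1,1)\,\lambda(\Phi(z(\mathbf m))).$$

Each coordinate of $c(\mathbf m)$ depends only on the values of the polynomials in $\mathbf m$ at $t$ of the $2t$ evaluation points. Thus, for every $w\in\mathbb R^d$,
$$e^{i\langle w,c(\mathbf m)\rangle}=\prod_{k=1}^r\phi_k(\mathbf m),$$
where $|\phi_k|=1$ and $\phi_k$ depends only on the values at the $k$-th set of $t$ points. Let $v_k\in\Sigma$ be a nonzero polynomial vanishing on that set. Then $\phi_k$ is invariant under translation by $V_k=(\mathbb Fv_k)^L$.

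Applying Cauchy–Schwarz once for each $k$ gives the standard inequality, valid for every real function $F$,
$$\Big|\mathbb E_{\mathbf m}F(\mathbf m)\prod_k\phi_k(\mathbf m)\Big|^{2^r}\le\mathbb E_{\mathbf m,\ y_k\in V_k}\prod_{I\subseteq[r]}F\Big(\mathbf m+\sum_{k\in I}y_k\Big).\tag{10}$$

**Choosing $h$.** For a nontrivial character $\chi$ of $\mathcal E$, consider the nonnegative number
$$\square(\chi)=\mathbb E_{v\in\Sigma,\ \xi\in\mathbb F^r}\prod_{I\subseteq[r]}\chi\Big(h\Big(v+\sum_{k\in I}\xi_kv_k\Big)\Big).$$
For uniformly random $h$, the product has mean zero unless $\sum_{k\in I}\xi_kv_k=0$ for some nonempty $I$. That event has probability at most $2^r/|\mathbb F|$. There are fewer than $2R$ nontrivial characters. By the choice of $\mathbb F$, we can fix $h$ with $\square(\chi)\le R^{-4\cdot2^r}$ for all of them.

Now let $\chi$ be a character of $\mathcal E^L$ that is nontrivial on $j$ entries. For $F=\chi\circ z$, the right side of (10) factors over the entries. Hence
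$$|\mathbb E_{\mathbf m}\chi(z(\mathbf m))e^{i\langle w,c(\mathbf m)\rangle}|\le R^{-4j}.$$
Taking $w=0$ and $j=1$ shows that the entries of $z(\mathbf m)$, which are independent, have densities $1+O(R^{-3})$ relative to uniform. So $z(\mathbf m)$ has density $1+o(1)$.

There are at most $(2RL)^j$ characters that are nontrivial on $j$ entries, and the Fourier coefficients of $\psi$ are at most 1 in absolute value. Therefore, for every $w$,
$$|\mathbb E_{\mathbf m}\psi(z(\mathbf m))e^{i\langle w,c(\mathbf m)\rangle}|\le\sum_{j\ge R^{1/3}}(2L/R^3)^j\le2R^{-R^{1/3}}.\tag{11}$$

**Conclusion.** Let $\nu$ be the law of $c(\mathbf m)$ when $\mathbf m$ has density proportional to $|\psi(z(\mathbf m))|$. Obtain $\mu$ from Lemma A.1 with $q=d^2$. Let $\mathcal N$ have amplitude at most $\exp(R^{1/3})$, and let $P=\sum_ip_i(\langle w_i,\cdot\rangle)$ be its smoothing.

By Markov's inequality for polynomials, $|p_i'|\le q^2\|\varphi_i\|_\infty$ on $[-1,1]$. Extend $p_i$ periodically by reflection. By Parseval and Cauchy–Schwarz, its Fourier coefficients have absolute sum $O(q^2\|\varphi_i\|_\infty)$. So (11) gives $\mathbb E_{\mathbf m}[\psi(z(\mathbf m))P(c(\mathbf m))]=o(1)$. It follows that
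$$\|\mathcal N-f\|_{L_2(\mu)}+o(1)\ \ge\ \|P-f\|_{L_2(\nu)}\ \ge\ \frac{\mathbb E_{\mathbf m}[\psi\cdot(f-P)]}{\mathbb E_{\mathbf m}|\psi|}\ \ge\ (1-\eta')G(1,1)-o(1).$$
For large $d$ the error of $\mathcal N$ exceeds $\varepsilon$. This proves the theorem with $c=1/(6t)$. ∎

### A.4 Proof of Theorem 4.1

Let $V$ be the space of smooth functions on $[-1,1]$ on which the seminorm $\|g\|=\sup_k\|g^{(k)}\|_\infty/M_k$ is finite. Let $V_0$ be the common kernel of the functionals $g\mapsto g^{(j)}(0)$, $j<K$. On $V_0$ we have $|g(1)|\le a_K\|g\|$.

By Hahn–Banach, evaluation at 1 extends from $V_0$ to a functional $\Lambda$ on $V$ with the same bound. The functional $g(1)-\Lambda g$ vanishes on $V_0$, so it equals $\sum_{j<K}b_jg^{(j)}(0)$ for fixed numbers $b_j$. For $f\in\mathcal F_d(M)$ and $x\in B^d$, the function $g(s)=f(sx)$ has $\|g\|\le1$. Hence
$$\Big|f(x)-\sum_{j<K}b_j\,D^jf(0)[x,\dots,x]\Big|\le a_K .$$

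A homogeneous polynomial of degree $j\ge1$ is a sum of $O(d^{j-1})$ terms, each a monomial of degree $j-1$ times a linear form. By polarization, each term is a combination of $2^j$ powers of linear forms. This gives width $O(d^{K-2})$.

Restricting the polynomial to the variables of a single monomial shows that each coefficient is $O(1+\|f\|_\infty)$. Piecewise linear interpolation of the powers then gives the ReLU network.

Now let $f$ be 1-Lipschitz. By duality, its uniform distance from the affine functions is the supremum of $\frac12(\mathbb Ef(X)-\mathbb Ef(Y))$ over random points of $B^d$ with $\mathbb EX=\mathbb EY$. Taking $X$ and $Y$ independent,
$$\mathbb E|X-Y|^2=\mathbb E|X|^2+\mathbb E|Y|^2-2|\mathbb EX|^2\le2.$$
The distance is therefore at most $\sqrt2/2$. ∎

### A.5 Proof of Corollary 2.2

For part 1, Taylor's theorem gives $\varepsilon^*\le1/k!$. For the reverse inequality, convolve $[s]_+^k/k!$ with a smooth probability density on $[\delta,2\delta]$ and let $\delta\to0$.

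For part 2 we use the Denjoy–Carleman theorem [Hör90, §1.3]. Consider smooth functions satisfying $|g^{(k)}|\le A^{k+1}M_k$ for some $A$ and all $k\ge2$. If $\sum M_k/M_{k+1}$ diverges, any such function on an interval that vanishes to infinite order at a point is zero. If the sum converges, there is a nonzero such function on $\mathbb R$ with compact support.

If $\varepsilon^*>0$, the proof of Lemma A.2 gives a nonzero member of $\mathcal F_1(M)$ vanishing on an interval, so the sum converges.

Conversely, suppose the sum converges. Take a compactly supported $g$ as above, and replace it by $g(s/A)/A$, so that $|g^{(k)}|\le M_k$. Let $s_0$ be the left endpoint of its support, and choose $s_1\in(s_0,s_0+1)$ with $g(s_1)\ne0$. The functions $\pm g(s+s_1-1)$ vanish near $0$. Hence $\varepsilon^*\ge|g(s_1)|>0$. ∎
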